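# Approximating Circular Decomposable Metrics by Sums of Few Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

*Charikar and Sahai showed that the metric of a $K_{2,3}$-minor-free graph is within a constant factor of a sum of two tree metrics. We ask what more trees can achieve: Does the distortion tend to 1 as the number of trees grows, at a rate independent of the number of points?*

*We show that it does, even for the larger class of circular decomposable metrics, which includes the metric on any one face of a planar graph. For $0<\epsilon\le 1/2$, every such metric is within a factor $1+\epsilon$ of a sum of $O(\frac1\epsilon\log\frac1\epsilon)$ tree metrics, while long cycles need $\Omega(1/\epsilon)$ trees. Behind this is a tight result on cuts: distortion $1+\epsilon$ can be achieved by a family of cuts in which only $O(1/\epsilon)$ cross pairwise. We also show that five trees always give distortion 9.*

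*It follows that every $n$ point circular decomposable metric embeds into $\ell_1$ with distortion $1+\epsilon$ in $O_\epsilon(\log n)$ dimensions, and into $\ell_2$ with distortion $O(\sqrt{\log\log n})$. In both bounds the dependence on $n$ is optimal.*

## 1. Introduction

A metric embeds in $\ell_1^k$ exactly when it is a sum of $k$ line metrics. In this paper we replace the lines by trees. A *tree metric* on a finite set $V$ is obtained by mapping $V$ to the vertices of an edge-weighted tree; throughout, distinct points may be at distance zero. We say that $d'$ approximates $d$ with *distortion* $D$ if, for all $x,y\in V$,

$$d(x,y)/D\le d'(x,y)\le d(x,y).$$

We want $d'$ to be a sum of as few tree metrics as possible.

For $S\subseteq V$, the *cut metric* $\delta_S$ is 1 on the pairs separated by $S$ and 0 on the others. A metric is *circular decomposable* if $V$ can be arranged on a circle so that the metric is a nonnegative combination of cut metrics of arcs. These are also called Kalmanson metrics. They include tree metrics, metrics of $K_{2,3}$-minor-free graphs, and the shortest path metric on the vertices of one face of a weighted planar graph (see Section 6).

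**Known results on sums of trees:** Charikar and Sahai [9] approximated every $K_{2,3}$-minor-free graph metric by a sum of two trees with constant distortion, as a step towards dimension reduction in $\ell_1$. By a separate argument, they embedded circular decomposable metrics into $\ell_1$ with distortion $3+\epsilon$ in $O(\epsilon^{-2}\log^2 n)$ dimensions. We know of no published improvement for this class; see [8] for a recent account of the area. They asked whether distortion $1+\epsilon$ is possible in polylogarithmic dimension for these two classes.

For a single tree, Lee, de Mesmay and Moharrami [15] obtained distortion $1+\epsilon$ in $O_\epsilon(\log n)$ dimensions. Combined with the lower bound of Brinkman and Charikar [4], this shows that general $\ell_1$ metrics need polynomially many trees at any fixed distortion.

Two other ways of using trees are well studied. The metric on a face of a planar graph embeds into a random tree with constant expected distortion [13, 16]. Also, every planar metric is within $1+\epsilon$ of the *minimum* of $O_\epsilon(1)$ tree metrics [7]. In both settings a single tree may stretch a distance by an unbounded factor, so these results do not give a sum of few trees.

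Closer to our work, Bandelt, Chepoi and Eppstein [1] showed that a combination of arc cuts, no three of which cross pairwise, is exactly a sum of five trees. In coarse geometry, the hyperbolic plane embeds quasi-isometrically in a product of two trees [6].

The following question does not seem to have been raised: *Can every circular decomposable metric be approximated with distortion $1+\epsilon$ by a sum of trees whose number depends only on $\epsilon$?* With lines in place of trees the answer is no, since a star needs $\Omega(\log n)$ lines. With $\epsilon=0$ the answer is also no, because of cycles.

**Our results:** We answer the question positively. Two cuts $S,S'$ *cross* if $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $V\setminus(S\cup S')$ are all nonempty. The *rank* of a nonnegative combination of cuts is the largest number of pairwise crossing cuts that have positive weight. Tree metrics are exactly the combinations of rank at most 1 [5], so a sum of $k$ trees has rank at most $k$.

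For $0<\epsilon\le1/2$, we approximate every circular decomposable metric with distortion $1+\epsilon$ by a combination of arcs of rank $O(1/\epsilon)$. This combination is a sum of $O(\frac1\epsilon\log\frac1\epsilon)$ trees (Theorem 3). Long cycles require rank $\Omega(1/\epsilon)$, even when arbitrary cuts are allowed (Theorem 1). Thus the rank is optimal up to a constant factor, and the number of trees up to a factor $O(\log\frac1\epsilon)$. At the other end of the tradeoff, rank 2 and five trees suffice for distortion 9 (Theorem 2).

Known embeddings of trees now transfer to circular decomposable metrics. In particular, we obtain distortion $1+\epsilon$ in $\ell_1$ with $O_\epsilon(\log n)$ dimensions. This gives the optimal dependence on $n$ for both classes in the question of [9].

**Organization:** Section 2 proves the lower bound. Section 3 develops our main tool, which lowers the rank while keeping chosen distances fixed. Sections 4 and 5 apply the tool with two different choices of distances. Section 6 derives the embeddings into normed spaces.

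## 2. Lower bound for Cycles

Let $0<\epsilon\le1/4$, and let $d$ be the metric of the cycle with $2q$ unit edges, where $q\ge1/\epsilon$. Suppose that $d'=\sum_S w_S\delta_S$ approximates $d$ with distortion $1+\epsilon$, where the sum is over nontrivial cuts. We show that much of the weight lies on nearly exact halves of the cycle, in many different directions.

Let $e(S)$ be the number of edges cut by $S$. Let $f(S)$ be the fraction of the $q$ antipodal pairs that $S$ separates. Summing over edges, and averaging over antipodal pairs, gives

$$\sum_S w_S\,e(S)\le 2q,\qquad \sum_S w_S\,f(S)\ge(1-\epsilon)q .$$

Hence the total weight is at least $3q/4$, and

$$\sum_S w_S\left(\frac{e(S)}2-f(S)\right)\le\epsilon q .$$

Every term of this last sum is nonnegative.

Call a cut *balanced* if one of its sides is an arc $\{p,\dots,p+s-1\}$ with $(1-4\epsilon)q\le s\le q$. An arc with $s\le q$ vertices has $e(S)=2$ and $f(S)=s/q$. A cut that is not an arc has $e(S)\ge4$. So every unbalanced cut has $e(S)/2-f(S)\ge4\epsilon$. The unbalanced cuts therefore weigh at most $q/4$, and the balanced cuts weigh at least $q/2$.

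Label each balanced cut by the residue of $p$ modulo $q$, and call the edge from $p-1$ to $p$ edge $p$. A cut with label $p$ cuts edge $p$ or edge $p+q$, so each label carries weight at most 2. Thus at least $q/4$ labels occur. Choose labels greedily, keeping them more than $4\epsilon q$ apart modulo $q$. Each choice rules out at most $8\epsilon q+1\le9\epsilon q$ labels, so at least $1/(36\epsilon)$ are chosen.

A balanced cut with label $p$ cuts one edge in the window $[p-4\epsilon q,\,p]$ and one in the antipodal window. For two chosen labels, the four windows are disjoint and alternate around the cycle. Hence the corresponding cuts cross. We have shown:

**Theorem 1** *Let $0<\epsilon\le1/4$ and let $n\ge2/\epsilon$ be even. Any nonnegative combination of cuts that approximates the unweighted $n$-cycle with distortion $1+\epsilon$ has rank at least $1/(36\epsilon)$. In particular, a sum of trees with this distortion has at least $1/(36\epsilon)$ terms.*

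## 3. Uncrossing with Pinned Pairs

Let $d$ be circular decomposable, with points $0,1,\dots,N$ in circular order. Each arc cut has one side that avoids 0, so

$$d=\sum_{1\le a\le b\le N} w_{[a,b]}\,\delta_{[a,b]},\qquad w\ge0 .$$

Here $[a,b]$ is an interval of integers. Intervals $[a,b]$ and $[a',b']$ with $a\le a'$ cross exactly when $a<a'\le b<b'$.

For $0\le x\le y\le N+1$, let $m(x,y)$ be the total weight of the intervals that contain both $x$ and $y$. Put $h(x)=m(x,x)$. The index $N+1$ is a sentinel, and $m(x,y)=0$ if $x=0$ or $y=N+1$. The function $m$ is the Gromov product based at 0. The following facts are checked one interval at a time:

$$d(x,y)=h(x)+h(y)-2m(x,y)\qquad(x\le y\le N), \tag{1}$$

$$m(x,y)\le m(u,v)\qquad(x\le u\le v\le y), \tag{2}$$

$$m(x,z)+m(z,y)\le h(z)+m(x,y)\qquad(x\le z\le y). \tag{3}$$

For another nonnegative weighting $w'$ we write $d'$, $m'$ and $h'$. These satisfy the same relations.

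We use the standard operation of *uncrossing*, which replaces two crossing sets by their union and intersection. Unrestricted uncrossing leads to a single tree and can collapse distances. To prevent this, we choose some pairs $(x,y)$ with $x<y$, called *pins*, on which $m$ may not change. Pins $(x,y)$ and $(x',y')$ *interleave* if $x<x'<y<y'$ or $x'<x<y'<y$.

**Lemma 1** *Suppose that at most $k$ pins interleave pairwise. Then there is a nonnegative weighting $w'$ of the intervals, of rank at most $k+1$, such that $h'=h$, $m'\ge m$, and $m'=m$ on every pin. In particular $d'\le d$, with equality for distances from 0.*

**Proof:** The nonnegative weightings that satisfy the three conditions form a polytope. It contains $w$, and it is bounded because $w'_{[a,b]}\le h(a)$. Choose $w'$ in this polytope to maximize $\sum_{x\le y}m'(x,y)$.

Let $[a,b]$ and $[a',b']$ have positive weight, with $a<a'\le b<b'$. Subtract a small $t>0$ from both weights, and add $t$ to the weights of $[a,b']$ and $[a',b]$. This changes $m'(x,y)$ by

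$$t\,\big(\mathbf 1[a\le x]-\mathbf 1[a'\le x]\big)\big(\mathbf 1[y\le b']-\mathbf 1[y\le b]\big).$$

The change is $t$ if $a\le x<a'$ and $b<y\le b'$, and 0 otherwise. So $h'$ stays the same, no value of $m'$ decreases, and the objective increases. Since $w'$ is optimal, some pin $(x,y)$ must have $a\le x<a'$ and $b<y\le b'$.

Now take $s$ pairwise crossing intervals of positive weight. They can be numbered so that

$$a_1<\dots<a_s\le b_1<\dots<b_s .$$

For each $i<s$ there is a pin $(x_i,y_i)$ with $a_i\le x_i<a_{i+1}$ and $b_i<y_i\le b_{i+1}$. These $s-1$ pins interleave pairwise, so $s\le k+1$. ∎

We pass from rank to trees by coloring, as in [1]. A *circle graph* is the graph on a family of real intervals with distinct endpoints in which two intervals are adjacent if they meet and neither contains the other. We use two known results:

- A triangle-free circle graph is 5-colorable (Kostochka [14]; see also [1]).
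- A circle graph with clique number at most $k$, where $k\ge2$, has chromatic number at most $2k\log_2k+2k\log_2\log_2k+10k$ (Davies [12]).

**Lemma 2** *A weighting of the intervals of rank at most $k$, where $k\ge2$, defines a sum of $O(k\log k)$ tree metrics. For $k=2$, five tree metrics suffice.*

**Proof:** Regard $[a,b]$ as a real interval, and extend it by $(b-a+1)/(3N)$ at each end. All endpoints become distinct, and pairs that were disjoint, nested or crossing remain so. The crossing graph of the intervals of positive weight is therefore a circle graph with clique number at most $k$. Color it using the results above. Each color class has rank at most 1 and so defines a tree metric. ∎

It remains to find pins that rarely interleave and yet keep every distance from shrinking much.

## 4. Constant Distortion via Five Trees

We first use pins that do not interleave at all. Start with the pin $(0,N+1)$. Whenever $(a,b)$ is a pin with $b\ge a+2$, *split* it at a point $z$, with $a<z<b$, that minimizes

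$$F_{ab}(z)=h(z)+\max\{m(a,z),\,m(z,b)\}.$$

This creates the pins $(a,z)$ and $(z,b)$, which are split in turn. All pins created along the way are kept. No two of them interleave, so Lemma 1 gives a weighting $w'$ of rank at most 2.

**Lemma 3** *This weighting satisfies $d\le9d'$.*

**Proof:** Distances from 0 are unchanged, so fix $1\le x<y\le N$. Put

$$M=m'(x,y),\qquad \alpha=h(x)-M,\qquad \beta=h(y)-M .$$

Then $\alpha,\beta\ge0$ and $d'(x,y)=\alpha+\beta$. By (2) for $m'$, we have $h\ge M$ on $[x,y]$, and $m\ge M$ on every pin contained in $[x,y]$.

Let $(a,b)$ be the shortest pin with $a<x$ and $y<b$. By minimality, its split point $z$ lies in $[x,y]$. We claim that

$$m(z,y)\ge M-2\beta. \tag{4}$$

This is clear if $z=y$. Otherwise, let $c>y$ be the smallest index for which $(z,c)$ is a pin. Such an index exists because $(z,b)$ is a pin. The split point $z'$ of $(z,c)$ satisfies $z'\le y$, so the pin $(z,z')$ is contained in $[x,y]$. Therefore

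$$2M\le F_{zc}(z')\le F_{zc}(y)=M+\beta+\max\{m(z,y),\,m(y,c)\}.$$

If $m(z,y)\ge M-\beta$, then (4) holds. If not, then $m'(y,c)\ge m(y,c)\ge M-\beta$. Since $(z,c)$ is a pin, (2) and (3) give

$$m(z,y)\ge m(z,c)=m'(z,c)\ge m'(z,y)+m'(y,c)-h(y)\ge M-2\beta .$$

This proves (4).

Next we bound $h(z)$. By (2) we have $m(a,y)\le m(a,z)$. By (3) and (4),

$$m(y,b)\le m(z,b)+h(y)-m(z,y)\le m(z,b)+3\beta .$$

Since $F_{ab}(z)\le F_{ab}(y)$, it follows that $h(z)\le h(y)+3\beta=M+4\beta$.

The same arguments with left and right exchanged give $m(x,z)\ge M-2\alpha$ and $h(z)\le M+4\alpha$. Averaging the two bounds on $h(z)$ gives $h(z)\le M+2(\alpha+\beta)$. By (3),

$$m(x,y)\ge m(x,z)+m(z,y)-h(z)\ge M-4(\alpha+\beta).$$

Finally, (1) gives $d(x,y)=\alpha+\beta+2(M-m(x,y))\le9(\alpha+\beta)$. ∎

Applying Lemma 2, we obtain:

**Theorem 2** *Every circular decomposable metric is approximated with distortion 9 by a combination of arcs of rank at most 2, and hence by a sum of five tree metrics.*

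The rank cannot be lowered to 1, since a single tree incurs distortion $\Omega(n)$ on the $n$-cycle [19].

## 5. Distortion $1+\epsilon$

We begin with an overview. If $[x,y]$ contains a pin $(u,v)$, then $m'(x,y)\le m(u,v)$ by (2). So it suffices that every $[x,y]$ contain a pin, or a single point, at which $m$ exceeds $m(x,y)$ by only $O(\epsilon)\,d(x,y)$. We find this pin by moving $x$ and $y$ inward to points of a net whose spacing is about $\epsilon\,d(x,y)$.

The nets must meet two requirements. First, independent nets at different scales could give interleaved pins from every scale. We therefore nest the nets, both as the scale varies and as the opposite endpoint varies. An interleaved family can then be counted within the nets of its finest member.

Second, that count is proportional to the distance spanned by the finest pin, and moving inward can increase $d$ greatly while hardly changing $m$. We therefore measure movement by a potential that charges for both quantities.

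Fix $0<\eta\le1/2$. For $1\le x\le y\le N$, define

$$\Phi(x,y)=m(x,y)+\eta\,d(x,y).$$

By (1), for $x\le z\le y$,

$$\Phi(z,y)-\Phi(x,y)=\eta\big(h(z)-h(x)\big)+(1-2\eta)\sum_{x<a\le z,\ b\ge y}w_{[a,b]} . \tag{5}$$

Thus this difference can only grow when $y$ decreases towards $z$.

### 5.1. Nested nets

**Lemma 4** *There are sets $A_j(y)\subseteq[1,y]$, for $j\ge0$ and $1\le y\le N$, with the following properties.*

1. *(Nesting) $A_{j+1}(y)\subseteq A_j(y)$, and $A_j(y+1)\cap[1,y]\subseteq A_j(y)$ for $y<N$.*
2. *(Covering) For every $x\in[1,y]$ there is $u\in A_j(y)\cup\{y\}$ with $u\ge x$ and $\Phi(u,y)\le\Phi(x,y)+4^j$.*
3. *(Sparsity) If $j\ge1$ and $u\in A_j(y)$, then at most $1+8\big(h(y)-m(u,y)\big)/4^j$ elements of $A_j(y)$ are larger than $u$.*

**Proof:** When $y$ is fixed we write $\phi(x)=\Phi(x,y)$. Define

$$A_0(y)=\{u\in[1,y]:\ \phi(u)\le\phi(t)\text{ for all }t\in[u,y]\}.$$

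These sets are nested in $y$ by (5). They satisfy covering, since we can take $u$ to minimize $\phi$ on $[x,y]$. All later sets $A_j(y)$ will lie in $A_0(y)$. So $\phi$ never falls below its value at a net point as we move right from that point.

Let $j\ge1$ and $r=4^j$, and suppose that level $j-1$ has been built. We construct $A_j(y)$ for $y=N,N-1,\dots,1$. For each $y$ we grow a set $A\subseteq A_{j-1}(y)$, maintaining the invariant

$$\phi(t)\ge\phi(p)+r/4\qquad\text{whenever } p,q\in A\text{ and }p<q<t\le y. \tag{6}$$

(A similar separation of every second point is used in smooth histograms [3].)

Start with $A=A_j(y+1)\cap[1,y]$, or with $A=\emptyset$ if $y=N$. This set lies in $A_{j-1}(y)$ by nesting. By (5), it inherits (6) from the step for $y+1$.

Suppose that some $x$ is not yet covered, that is,

$$\phi(u)>\phi(x)+r\qquad\text{for all }u\in A\cup\{y\}\text{ with }u\ge x. \tag{7}$$

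Let $z$ be the largest element of $A_{j-1}(y)\cup\{y\}$ with $z\ge x$ and $\phi(z)\le\phi(x)+r/2$. It exists by covering at level $j-1$. By (7), $z\notin A\cup\{y\}$. We add $z$ to $A$, and check (6) for the two kinds of new pairs.

- *A pair $p<z$ with $p\in A$.* Since $p\in A_0(y)$, we have $\phi(p)\le\phi(z)\le\phi(x)+r/2$. So (7) forces $p<x$, and hence $\phi(p)\le\phi(x)$. Let $z<t\le y$. Covering at level $j-1$ gives $t'\ge t$ in $A_{j-1}(y)\cup\{y\}$ with $\phi(t')\le\phi(t)+r/4$. By the choice of $z$, we have $\phi(t')>\phi(x)+r/2$. Thus $\phi(t)>\phi(x)+r/4\ge\phi(p)+r/4$.

- *A pair $z<q$ with $q\in A$.* Let $q<t\le y$. Using $q\in A_0(y)$ and (7), we get $\phi(t)\ge\phi(q)>\phi(x)+r\ge\phi(z)+r/2$.

Each step enlarges $A$, so eventually every $x$ is covered. We then set $A_j(y)=A$. Nesting and covering hold by construction.

For sparsity, let $u=z_0<z_1<\dots<z_s$ lie in $A_j(y)$. By (6), $\phi(z_{i+2})\ge\phi(z_i)+r/4$. Also $\phi(u)\ge m(u,y)$, and $\phi(z_i)\le\phi(y)=h(y)$ for all $i$. Hence $\lfloor s/2\rfloor\, r/4\le h(y)-m(u,y)$, which gives the stated bound on $s$. ∎

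Reversing the order of $1,\dots,N$ gives sets $B_j(x)\subseteq[x,N]$ with the mirror properties:

1. $B_{j+1}(x)\subseteq B_j(x)$, and $B_j(x-1)\cap[x,N]\subseteq B_j(x)$ for $x>1$.
2. For every $y\in[x,N]$ there is $v\in B_j(x)\cup\{x\}$ with $v\le y$ and $\Phi(x,v)\le\Phi(x,y)+4^j$.
3. If $j\ge1$ and $v\in B_j(x)$, then at most $1+8\big(h(x)-m(x,v)\big)/4^j$ elements of $B_j(x)$ are smaller than $v$.

### 5.2. Choosing the pins

We may assume that $d$ was scaled at the outset so that every nonzero distance is at least $4/\eta$. A pair $(u,v)$ with $1\le u<v\le N$ is a pin if, for some $j\ge1$,

$$u\in A_j(v),\qquad v\in B_j(u),\qquad \eta\,d(u,v)\le6\cdot4^j .$$

For each pin we fix one such $j$ and call it the *level* of the pin.

**Lemma 5** *At most $3+48/\eta$ pins interleave pairwise.*

**Proof:** In a pairwise interleaved family, let $(u,v)$ be a pin of the smallest level $j$.

Consider a member $(u',v')$ with $u<u'<v<v'$. Its level is at least $j$, so $u'\in A_j(v')$. Nesting in the second argument gives $u'\in A_j(v)$. Distinct members have distinct left endpoints. By sparsity, there are at most $1+8(h(v)-m(u,v))/4^j$ such members.

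Every remaining member other than $(u,v)$ has $u'<u<v'<v$. In the same way $v'\in B_j(u)$, so there are at most $1+8(h(u)-m(u,v))/4^j$ of these.

By (1), the whole family has size at most $3+8\,d(u,v)/4^j\le3+48/\eta$. ∎

**Lemma 6** *Let $1\le x<y\le N$ and $d(x,y)>0$. Then there are $u,v$ with $x\le u\le v\le y$ such that either $u=v$ or $(u,v)$ is a pin, and*

$$m(u,v)\le m(x,y)+3\eta\,d(x,y).$$

**Proof:** Choose $j\ge1$ with $4^j\le\eta\,d(x,y)<4^{j+1}$. By covering, there is $u\ge x$ in $A_j(y)\cup\{y\}$ with $\Phi(u,y)\le\Phi(x,y)+4^j$. By the mirror property, there is $v\le y$ in $B_j(u)\cup\{u\}$ with $\Phi(u,v)\le\Phi(u,y)+4^j$. Adding these inequalities gives

$$\big(m(u,v)-m(x,y)\big)+\eta\,d(u,v)\le\eta\,d(x,y)+2\cdot4^j .$$

Both terms on the left are nonnegative. The right side is at most $3\eta\,d(x,y)$, which proves the claimed inequality. It is also at most $6\cdot4^j$, so $\eta\,d(u,v)\le6\cdot4^j$.

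Suppose that $u<v$. Then $v\in B_j(u)$. Also $u\ne y$, so $u\in A_j(y)$, and nesting gives $u\in A_j(v)$. Thus $(u,v)$ is a pin. ∎

### 5.3. The approximation

Apply Lemma 1 to these pins. By Lemma 5, the resulting weighting $w'$ has rank at most $4+48/\eta$. It satisfies $d'\le d$, and it preserves zero distances and distances from 0.

For any other pair $x<y$, take $u$ and $v$ from Lemma 6. Whether $u=v$ or $(u,v)$ is a pin, we have $m'(u,v)=m(u,v)$. Therefore

$$m'(x,y)\le m'(u,v)=m(u,v)\le m(x,y)+3\eta\,d(x,y).$$

Since $h'=h$, equation (1) gives $d'\ge(1-6\eta)\,d$.

Now take $\eta=\epsilon/(6(1+\epsilon))$. The distortion is at most $1+\epsilon$, and the rank is at most $292+288/\epsilon$. Together with Lemma 2, this proves our main result.

**Theorem 3** *Let $0<\epsilon\le1/2$. Every circular decomposable metric is approximated with distortion $1+\epsilon$ by a combination of arcs, in the same circular order, of rank at most $292+288/\epsilon$. This combination is a sum of $O(\frac1\epsilon\log\frac1\epsilon)$ tree metrics.*

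Theorems 1, 2 and 3 together describe the worst case over all circular decomposable metrics. With rank $k\ge2$, the best distortion is $1+\Theta(1/k)$. With $k\ge5$ trees, it lies between $1+\Omega(1/k)$ and $1+O((\log k)/k)$.

## 6. Dimension Reduction via Trees

We first record which graph metrics are covered. By [10, 11], a metric is circular decomposable for a given circular order if and only if

$$d(p,r)+d(q,s)\ge\max\{d(p,q)+d(r,s),\ d(p,s)+d(q,r)\} \tag{8}$$

for all distinct $p,q,r,s$ that appear in this order around the circle. The next lemma is a routine consequence, included for completeness.

**Lemma 7** *The following shortest path metrics of connected, nonnegatively weighted graphs are circular decomposable: the metric on the vertices of one face of a plane graph, and the metric on all vertices of a $K_{2,3}$-minor-free graph.*

**Proof:** Join a new point inside the face to each vertex of the face by curves that meet only at the new point, and order the vertices as the curves appear around it. If $p,q,r,s$ appear in this order, then a shortest $p$–$r$ path and a shortest $q$–$s$ path of the original graph share a vertex. Exchanging their parts at that vertex gives (8).

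Each block of a $K_{2,3}$-minor-free graph is outerplanar or a copy of $K_4$. Outerplanar blocks are covered by the first case. Any four-point metric satisfies (8) once the pairing with the largest sum is placed on the diagonals.

Finally, suppose that two circular decomposable metrics are glued at a point $c$. List $c$, then the other points of the first circle, then the other points of the second, reading each circle from $c$. In either metric, represent each cut by its side that avoids $c$. These sides remain arcs, and together they represent the glued metric. Induction on the blocks completes the proof. ∎

Lee, de Mesmay and Moharrami [15, Theorem 1.1] embed every $n$-vertex weighted tree into $\ell_1$ with distortion $1+\epsilon$ in $O(\epsilon^{-4}\log\frac1\epsilon\,\log n)$ dimensions. A tree metric on $n$ points is realized by a tree with at most $2n$ vertices. Apply Theorem 3 with $\epsilon/3$, embed each tree with distortion $1+\epsilon/3$, and concatenate the embeddings. This gives:

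**Corollary 1** *Let $0<\epsilon\le1/2$. Every $n$ point circular decomposable metric, and in particular each metric of Lemma 7, embeds into $\ell_1$ with distortion $1+\epsilon$ in $O(\epsilon^{-5}\log^2\frac1\epsilon\,\log n)$ dimensions.*

The dependence on $n$ is optimal, already for the star [17]. We make no such claim for the dependence on $\epsilon$.

Matoušek [18] embeds every $n$-vertex weighted tree into $\ell_2$ with distortion $O(\sqrt{\log\log n})$. Concatenating such embeddings for the five trees of Theorem 2 loses a further factor of at most $9\sqrt5$.

**Corollary 2** *Every $n$ point circular decomposable metric embeds into $\ell_2$ with distortion $O(\sqrt{\log\log n})$.*

This is tight for complete binary trees [2]. For comparison, Rao's bound for planar graphs is $O(\sqrt{\log n})$ [20].

## 7. Conclusions

Two gaps remain. The first is the factor $\log\frac1\epsilon$ between our upper and lower bounds on the number of trees. It enters only through Lemma 2. Circle graphs with clique number $k$ can need $\Omega(k\log k)$ colors [12, 14], so removing it would require more than a bound on the rank. Do $O(1/\epsilon)$ trees suffice?

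The second gap concerns constant distortion. One tree is not enough, and five are. Does the two-tree theorem of [9] hold for all circular decomposable metrics?
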